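# On Pearl's Hierarchy and Four Response Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Observing a system, experimenting on it, and asking what it would have done otherwise yield three kinds of knowledge, which form the layers of the Pearl Causal Hierarchy. The Causal Hierarchy Theorem of Bareinboim, Correa, Ibeling, and Icard states that a lower layer determines a higher one only on a set of structural causal models of measure zero. We give a short proof for any finite set of variables with finite ranges. For each causal order, the models form a simplex, on which every probability in the hierarchy is linear. Two identities among four fixed vertices then separate all three layers everywhere outside two facets. We also show that the conclusion survives any continuous change to another convex encoding, and that it holds in the space of experimental distributions.

## 1 Introduction

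A scientist who knows how often treated patients recover may still not know what the treatment does. One who has run every possible experiment may still not know whether a patient who died would have lived without it. Pearl organized these distinctions into a hierarchy of association, intervention, and counterfactuals, and gave small examples in which the layers come apart [Pearl 2000, Pearl and Mackenzie 2018].

An example leaves open whether such behavior is the rule. The Causal Hierarchy Theorem (CHT) says that it is [Bareinboim et al. 2021, theorem 27.1].

**Theorem 1 (CHT, informal version).** For almost every causal model, no layer of the hierarchy is determined by the layers beneath it. ■

The original proof starts from an arbitrary model and builds a rival to it.[^1] For Layers 1 and 2, it uses one of two constructions, according to whether the model exhibits any dependence. For Layers 2 and 3, it locates two exogenous states that disagree on a potential response and exchanges their responses with small probability. One must then check that the altered mechanisms preserve every experiment, and that suitable states typically exist. Ibeling and Icard [2021] prove a topological counterpart, which also covers infinitely many variables, by way of open projections onto spaces of two-variable effects.

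We choose the direction of the perturbation *before* choosing the model. Probabilities are linear in the proportions of the different kinds of individual in a population. Hence a change of proportions that a layer cannot detect in one population is undetectable in every population where it can be made. It is enough to examine four deterministic models in which all mechanisms but one are constant. The same four serve for every pair of layers, and the measure-theoretic step reduces to the fact that a facet of a simplex has no volume.

The ingredients are old. Response types and their linearity come from Greenland and Robins [1986] and Balke and Pearl [1994]. Our identity for Layer 2 is the one behind the example in Pearl [2000, section 1.4.4], and the resulting transfer of mass is a special case of the exchange used by Bareinboim et al.[^2] Our contribution is the observation that this special case, together with its first half, proves the whole theorem.

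[^1]: Our account of that proof follows the outline and example 27.7 in Bareinboim et al. [2021, section 27.3], which defer the details to Bareinboim et al. [2020, appendix A]. We use no result from either source.

[^2]: For a pair of unconfounded binary variables, the same direction of perturbation is written out by Gresele et al. [2022, equation 10]. Emadi [2026] uses many copies of Pearl's example to separate the layers in description length.

### 1.1 Roadmap of the Paper

Section 2 gives the definitions and the encoding needed to state the theorem. Section 3 proves it. Section 4 contains three supplements on which the proof does not depend, including the fact that Layer 2 never collapses to Layer 1.

### 1.2 Notation

Uppercase letters denote variables, lowercase letters their values, and boldface letters tuples. We fix a finite set $\mathbf V$ of variables. Each $V\in\mathbf V$ has a finite range $\mathrm{Val}(V)$, whose elements we label $0,1,2,\dots$. We assume that at least two variables have more than one value.[^3]

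[^3]: The CHT needs this assumption. If at most one variable can vary, its observational distribution determines all three layers.

## 2 Structural Causal Models and Their Encoding

**Definition 1 (Structural Causal Model).** An SCM $\mathcal M$ over $\mathbf V$ consists of exogenous variables $\mathbf U$ with an arbitrary joint distribution, and a measurable mechanism $V\leftarrow f_V(\mathit{Pa}_V,\mathbf U)$ for each $V\in\mathbf V$. We require a linear order $\prec$ on $\mathbf V$ in which the parents $\mathit{Pa}_V\subseteq\mathbf V$ precede $V$, and we then say that $\mathcal M$ *respects* $\prec$. ■

An intervention $do(\mathbf X=\mathbf x)$ replaces the mechanisms of $\mathbf X$ by the constants $\mathbf x$. For each exogenous state $\mathbf u$, the resulting equations have a unique solution, whose $\mathbf Y$-component is written $\mathbf Y_{\mathbf x}(\mathbf u)$. We allow the empty intervention and omit its subscript.

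**Definition 2 (Layers).** An $\mathcal L_1$ event has the form $\mathbf Y=\mathbf y$. An $\mathcal L_2$ event has the form $\mathbf Y_{\mathbf x}=\mathbf y$. An $\mathcal L_3$ event is a conjunction of $\mathcal L_2$ events. We write $\mathcal M\sim_i\mathcal M'$ if the two models assign the same probability to every $\mathcal L_i$ event.[^4] ■

[^4]: Bareinboim et al. [2021] ask for agreement on all polynomial inequalities in these probabilities. This is the same relation, since distinct real numbers are separated by a rational.

**Definition 3 (Collapse).** For $i<j$, Layer $j$ *collapses* to Layer $i$ relative to $\mathcal M^*$ if every SCM $\mathcal M$ over $\mathbf V$ with $\mathcal M\sim_i\mathcal M^*$ also has $\mathcal M\sim_j\mathcal M^*$. ■

Collapse depends only on the $\sim_3$-class of $\mathcal M^*$. To measure sets of classes we need coordinates, and we use the standard ones.

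**Definition 4 (Response Type).** A *type* $r$ is a family of functions $r_V:\mathrm{Val}(\mathbf V\setminus\{V\})\to\mathrm{Val}(V)$, one for each $V\in\mathbf V$, such that for some linear order $\prec$ each $r_V$ depends only on the predecessors of $V$. The finite set of types admitting a given order is denoted $R_\prec$, and the simplex of probability distributions on it is denoted $\Delta_\prec$. ■

A type is a deterministic SCM, so it gives each event $\alpha$ a truth value $\alpha(r)\in\{0,1\}$. Fixing $\mathbf u$ in the mechanisms of an SCM $\mathcal M$ yields a type. Let $p_{\mathcal M}(r)$ be the probability that this type is $r$.

**Lemma 1 (Encoding).** The map $\mathcal M\mapsto p_{\mathcal M}$ identifies the $\sim_3$-classes of SCMs respecting $\prec$ with the points of $\Delta_\prec$. For every event $\alpha$,

$$P^{\mathcal M}(\alpha)=\sum_r \alpha(r)\,p_{\mathcal M}(r). \tag{1}$$

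*Proof.* Whether $\alpha$ holds at $\mathbf u$ depends only on the type of $\mathbf u$. This gives (1), so $p_{\mathcal M}$ determines the class of $\mathcal M$. Conversely, the class determines $p_{\mathcal M}$, because having type $r$ is the $\mathcal L_3$ event

$$\bigwedge_{V\in\mathbf V}\ \bigwedge_{\mathbf w\in\mathrm{Val}(\mathbf V\setminus\{V\})} V_{\mathbf w}=r_V(\mathbf w).$$

Finally, any $p\in\Delta_\prec$ arises from the SCM whose single exogenous variable is a type $r$ drawn from $p$, and whose mechanism for $V$ applies $r_V$ to the predecessors of $V$. ■

From now on we treat points of $\Delta_\prec$ as models. The space of all classes is the finite union $\bigcup_\prec\Delta_\prec$. Each simplex carries the Lebesgue measure of its own affine hull, and a set of classes has *measure zero* if it meets every simplex in a null set.[^5]

[^5]: Each simplex is convex, although their union is not. If the order is allowed to vary with $\mathbf u$, the classes fill the single simplex of distributions on all types. Lemma 1 and the proof of Theorem 1 apply to that simplex as well. Corollary 1 treats other coordinates.

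## 3 Pearl Hierarchy—A Linear Perspective

**Theorem 1 (CHT, formal version).** The $\sim_3$-classes of SCMs relative to which some layer collapses to a lower one form a set of Lebesgue measure zero. More precisely, in each $\Delta_\prec$ they lie in the union of two facets.

*Proof.* Choose variables $X\prec Y$, each with more than one value. For $a,b\in\{0,1\}$, let $r^{ab}\in R_\prec$ be the type

$$Y\leftarrow\begin{cases}a&\text{if }X=0,\\ b&\text{otherwise,}\end{cases}\qquad\qquad V\leftarrow 0\quad\text{for all }V\neq Y.$$

With no intervention, the solution of $r^{ab}$ does not depend on $b$. Under any one intervention, it depends on at most one of $a$ and $b$, since the value of $X$ is the same in all four types. Therefore

$$\alpha(r^{01})=\alpha(r^{00})\qquad\text{for every }\mathcal L_1\text{ event }\alpha, \tag{2}$$

$$\alpha(r^{01})+\alpha(r^{10})=\alpha(r^{00})+\alpha(r^{11})\qquad\text{for every }\mathcal L_2\text{ event }\alpha. \tag{3}$$

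Let $p\in\Delta_\prec$, and suppose that $\varepsilon=\min\{p(r^{00}),p(r^{11})\}$ is positive. We make two successive transfers of mass, both of which stay within $\Delta_\prec$.

1. Move mass $\varepsilon$ from $r^{00}$ to $r^{01}$, obtaining $p'$. By (1) and (2), $p'\sim_1p$. The probability of $Y_{X=1}=1$ has increased by $\varepsilon$. So neither Layer 2 nor Layer 3 collapses to Layer 1 relative to $p$.

2. Now also move mass $\varepsilon$ from $r^{11}$ to $r^{10}$, obtaining $p''$. By (1) and (3), $p''\sim_2p$. Since $p''\neq p$, Lemma 1 gives $p''\not\sim_3p$. So Layer 3 does not collapse to Layer 2 relative to $p$.

Any collapse thus requires $p(r^{00})=0$ or $p(r^{11})=0$. These equations define two facets of $\Delta_\prec$, each of measure zero. ■

The rivals $p'$ and $p''$ respect the same order as $p$, so the theorem holds even when the causal order is known.

**Example 1.** Let $\mathbf V$ consist of a binary treatment $X$ and a binary outcome $Y$, with $X\prec Y$. There are eight types, since $X$ has two possible mechanisms and $Y$ has four. If $p$ is uniform, then $\varepsilon=1/8$, and the proof produces the following models.

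| Model | $P(x,y)$, for all $x,y$ | $P(Y_{X=1}=1)$ | $P(Y_{X=0}=0,\ Y_{X=1}=1)$ |
|---|---|---|---|
| $p$ | 1/4 | 1/2 | 1/4 |
| $p'$ | 1/4 | 5/8 | 3/8 |
| $p''$ | 1/4 | 1/2 | 3/8 |

The first transfer replaces untreated patients who would die regardless with untreated patients whom treatment would save. Observation misses this change, but an experiment detects it. The second replaces untreated patients who would live regardless with untreated patients whom treatment would kill. The two changes cancel in every experiment. ■

## 4 Pearl Hierarchy—The Exceptional Set

### 4.1 Layer 2 Never Collapses

Layer 3 does sometimes collapse to Layer 2, for instance in deterministic models [Ibeling and Icard 2021, proposition 3]. For the lower two layers, Bareinboim et al. [2021] show that there are no exceptions. This stronger fact also has a proof without cases.[^6]

[^6]: The two models below attain the classical assumption-free bounds of Robins [1989] and Manski [1990]. A similar pair appears in Bareinboim et al. [2021, example 27.10]. For the use of a single common cause to reproduce a distribution, see Suppes and Zanotti [1981].

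**Proposition 1.** Layer 2 does not collapse to Layer 1 relative to any SCM $\mathcal M^*$.

*Proof.* Take distinct variables $X,Y$ with more than one value, and a value $x$ with $P^{\mathcal M^*}(X\neq x)>0$. Let $(U_V)_{V\in\mathbf V}$ have the observational distribution of $\mathcal M^*$. For $c\in\{0,1\}$, define $\mathcal M^c$ by

$$Y\leftarrow\begin{cases}U_Y&\text{if }X=U_X,\\ c&\text{otherwise,}\end{cases}\qquad\qquad V\leftarrow U_V\quad\text{for all }V\neq Y.$$

With no intervention, every $V$ equals $U_V$, so $\mathcal M^c\sim_1\mathcal M^*$. However,

$$P^{\mathcal M^c}(Y_x=1)=P^{\mathcal M^*}(X=x,Y=1)+c\,P^{\mathcal M^*}(X\neq x).$$

The two models disagree at Layer 2, so at least one of them disagrees with $\mathcal M^*$. ■

### 4.2 Other Encodings

The original statement of the CHT refers to a suitable convex encoding of the classes. A continuous change of coordinates need not preserve null sets. Our exceptional set, however, lies in the boundary, and this makes the choice of coordinates immaterial. Below, the interior, boundary, and measure of a convex set are taken in its affine hull.

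We use invariance of domain [Brouwer 1912] in the following form: a continuous injection from a nonempty open subset of $\mathbb R^d$ into $\mathbb R^e$ exists only if $d\le e$, and its image is open if $d=e$.

**Corollary 1 (Change of Encoding).** Let $\varphi:\Delta_\prec\to\mathbb R^K$ be a continuous injection with convex image $C$. The points of $C$ that encode a class with any collapse form a null set.

*Proof.* By compactness, $\varphi$ is a homeomorphism onto $C$. Apply invariance of domain to $\varphi$ and $\varphi^{-1}$ on the two interiors. It shows that $C$ and $\Delta_\prec$ have the same dimension $d$ and that their interiors correspond. By Theorem 1, collapse occurs only on the boundary of $C$.

Shrinking $C$ about an interior point by a factor $t\in(0,1)$ gives a subset of the interior with volume $t^d\,\mathrm{vol}(C)$. Letting $t\to1$ shows that the boundary is null. ■

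### 4.3 The Space of Experiments

One may prefer to measure the possible experimental findings, since these are what a scientist can obtain. Let $\Lambda$ be the linear map that sends $p$ to its list of $\mathcal L_2$ probabilities, and let $Q_\prec$ be the polytope $\Lambda(\Delta_\prec)$. Whether Layer 3 collapses to Layer 2 relative to $p$ depends only on $\Lambda p$.

**Corollary 2 (Collapse in Layer 2 Coordinates).** The points of $Q_\prec$ at which Layer 3 collapses to Layer 2 lie on its boundary. They are therefore null and nowhere dense in $Q_\prec$.

*Proof.* We use the standard fact that interior points lift to interior points under a linear map [Rockafellar 1970, theorem 6.6], whose proof here is brief. Let $q$ be interior to $Q_\prec$, and let $\bar p$ be uniform on $R_\prec$. For small $t>0$, the point $q+t(q-\Lambda\bar p)$ equals $\Lambda p$ for some $p\in\Delta_\prec$. Then $q$ is the image of $(p+t\bar p)/(1+t)$, which gives positive mass to every type in $R_\prec$. By Theorem 1, there is no collapse at $q$. ■

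Taking the union over the finitely many orders shows that the collapse set is nowhere dense in $\bigcup_\prec Q_\prec$. This recovers, for finite $\mathbf V$, the meagerness of the collapse set proved by Ibeling and Icard [2021, theorem 3]. We make no claim about their infinite case.

## 5 Conclusions

We proved the Causal Hierarchy Theorem from linearity and two identities among four deterministic models. In those models, observation reveals the first of two potential outcomes, an experiment reveals at most one of them, and a counterfactual can refer to both. Almost every population contains individuals of the two constant types used in the proof. Their presence is enough to keep the three layers apart, whatever mechanisms govern the rest of the population.
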